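# An extragradient-viscosity scheme that shadows the implicit scheme for monotone Lipschitz-type equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Extragradient-viscosity methods are explicit substitutes for the implicit scheme of Takahashi and Takahashi, which composes a nonexpansive mapping $S$ with the resolvent $J$ of a bifunction. We ask whether the explicit iterates stay close to the implicit ones. For the standard scheme, planar examples with a common solution rule out any uniform merging rate under Halpern's weights. We then modify the first of its two subproblems, using one stored vector. Suppose that the bifunction is monotone, convex and subdifferentiable in its second variable, and Lipschitz-type continuous with constants $c_1,c_2$, and that the constant step satisfies $\lambda(4c_1+c_2)<1$. Without anchoring, the distance between the new and the implicit iterates is bounded for all time by a multiple of the initial displacements, for every $S$, whether or not a solution exists. If $SJ$ has a fixed point, the distance is $O(1/k)$ under Halpern's weights, and the new iterates converge strongly under the usual viscosity conditions. The order $1/k$ is optimal for this scheme. For the unanchored bound, the constant $1$ in the step condition cannot be increased.

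## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$, the mapping $S:C\to C$ is nonexpansive, and $g:C\to C$ is a contraction with constant $\delta\in[0,1)$. For a bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal, the equilibrium problem of Blum and Oettli [2] reads

$$\text{find }x^*\in C\text{ with }f(x^*,y)\ge0\text{ for all }y\in C.$$

We write $\mathrm{Sol}(f,C)$ for its solution set. One calls $f$ *monotone* if

$$f(x,y)+f(y,x)\le0\qquad\forall x,y\in C,$$

and *Lipschitz-type continuous* with constants $c_1,c_2>0$ (see [3]) if

$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2\qquad\forall x,y,z\in C.$$

Takahashi and Takahashi [4] approximate a point of $\mathrm{Fix}(S)\cap\mathrm{Sol}(f,C)$ by solving an auxiliary equilibrium problem at every iteration. The source paper [1] replaces this implicit step by the two convex programs of the extragradient method [5], and aims at the same limit. Its argument treats the explicit step as if it were nonexpansive, like the implicit one. That is false (Remark 2.4), but it suggests a question.

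> *Can two convex programs per iteration reproduce the whole path of the implicit scheme, uniformly in time and for every nonexpansive $S$?*

Having the same limit says little about this, since convergence to the limit can be arbitrarily slow.

The closest results concern monotone Lipschitz operators with $S=I$. In the unconstrained case, Yoon and Ryu [6, Theorem 1] proved that several anchored methods lie within $O(1/k)$ of Halpern's iteration for the resolvent. They call this the merging path property. Their method for composite problems needs inner loops of logarithmically growing length, as do the inexact Halpern methods of [8, 9]. With constraints and a single loop, Cai, Oikonomou and Zheng [7, Theorem 3.8] obtained a distance of $O(k^{-1/4})$, and asked for the precise dependence on $k$.

We show that the answer is negative for the scheme of [1] (Theorem 3.3) and positive after a one-line change, provided that $\lambda(4c_1+c_2)<1$ (Theorem 3.1). When $SJ$ has a fixed point, the new scheme with Halpern's weights merges at the rate $1/k$. This holds with constraints, for bifunctions, and for arbitrary $S$. Without anchoring, a uniform bound holds with no solvability assumption. To our knowledge, neither result was known. We do not determine the merging rate of the particular algorithms in [7], which also cover some nonmonotone problems.

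Predicting from the previous iteration goes back to Popov [10], and related predictors appear in [7, 11]. We also use the approximate-subgradient view of the extragradient step [12], the potential function for Halpern's iteration [8, 13], and the recursion for consecutive differences in [1, 14]. The new ingredient is inequality (3.1), in which the dissipation between consecutive steps pays for the error of both.

## 2 Preliminaries

We denote by $\mathrm{Pr}_C$ the metric projection onto $C$, which is nonexpansive. The standing assumptions are:

- **A₁.** $f$ is Lipschitz-type continuous with constants $c_1,c_2$.
- **A₂.** $f$ is monotone.
- **A₃.** Every $f(x,\cdot)$ is convex and subdifferentiable, hence lower semicontinuous, on $C$.

A common solution is not assumed. Fix $\lambda>0$. For $z\in C$ and $x\in\mathcal H$, put

$$P(z,x)=\operatorname{argmin}\{\lambda f(z,y)+\tfrac12\|y-x\|^2:\ y\in C\}.$$

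A point $y\in C$ equals $P(z,x)$ exactly when

$$\lambda f(z,v)-\lambda f(z,y)\ge\langle x-y,v-y\rangle\qquad\forall v\in C.\tag{2.1}$$

The resolvent is defined by the implicit equation $Jx=P(Jx,x)$ (see Lemma 2.3). For a constant step, the scheme of [4] is

$$w^0=x^0\in C,\qquad w^{k+1}=\alpha_kg(w^k)+(1-\alpha_k)SJw^k.\tag{2.2}$$

The scheme of [1] computes

$$y^k=P(x^k,x^k),\qquad t^k=P(y^k,x^k),\tag{2.3}$$

followed by

$$x^{k+1}=\alpha_kg(x^k)+(1-\alpha_k)St^k.\tag{2.4}$$

We keep (2.4), set $d^{-1}=0$, and replace (2.3) by

$$z^k=\mathrm{Pr}_C(x^k-d^{k-1}),\quad y^k=P(z^k,x^k),\quad t^k=P(y^k,x^k),\quad d^k=x^k-y^k.\tag{2.5}$$

The additional cost is one projection and one stored vector. When $\lambda(c_1+c_2)<1$, we write

$$q=\Big(\frac{\lambda c_1}{1-\lambda c_2}\Big)^{1/2}<1.$$

Three lemmas are needed.

**Lemma 2.1** (see [14]).

*(a) Suppose that $0\le a_{k+1}\le(1-\gamma_k)a_k+\beta_k$, where $\gamma_k\in(0,1)$, $\sum\gamma_k=\infty$ and $\sum|\beta_k|<\infty$. Then $a_k\to0$.*

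*(b) Let $N:C\to C$ be nonexpansive with $\mathrm{Fix}(N)\ne\emptyset$, and let*

$$\alpha_k\in(0,1),\quad\alpha_k\to0,\quad\sum\alpha_k=\infty,\quad\sum|\alpha_{k+1}-\alpha_k|<\infty.\tag{2.6}$$

*Then the sequence $w^{k+1}=\alpha_kg(w^k)+(1-\alpha_k)Nw^k$ converges strongly to the unique $x^*$ with $x^*=\mathrm{Pr}_{\mathrm{Fix}(N)}g(x^*)$.*

**Lemma 2.2.** *Assume A₁–A₃ and $\lambda(c_1+c_2)<1$. Let $y=P(z,x)$ and $t=P(y,x)$, and define $y',t'$ from $z',x'$ in the same way. Then $\|t-y\|\le q\|z-y\|$, and*

$$\|t-t'\|^2+\|(x-y)-(x'-y')\|^2\le\|x-x'\|^2+2q^2\big(\|z-y\|^2+\|z'-y'\|^2\big).\tag{2.7}$$

*Proof.* Put $u=x-t$ and $e=y-t$. Assumption A₁ for the triple $(z,y,t)$ and (2.1) for $y$ give

$$\lambda f(y,t)\ge-\langle x-y,e\rangle-\lambda c_1\|z-y\|^2-\lambda c_2\|e\|^2.$$

By (2.1) for $t$, we have $\lambda f(y,v)\ge\lambda f(y,t)+\langle u,v-y\rangle+\langle u,e\rangle$. Since $u-(x-y)=e$, it follows that

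$$\lambda f(y,v)\ge\langle u,v-y\rangle-\varepsilon\quad\forall v\in C,\qquad\varepsilon=(1-\lambda c_2)\big(q^2\|z-y\|^2-\|e\|^2\big).\tag{2.8}$$

Taking $v=y$ shows that $\varepsilon\ge0$. This proves the first assertion, and it also gives

$$\varepsilon+\|e\|^2\le q^2\|z-y\|^2.$$

Let $\Delta$ denote an unprimed quantity minus its primed counterpart. Add (2.8) at $v=y'$ to its primed version at $v=y$. By A₂, we get $\langle\Delta u,\Delta y\rangle\ge-\varepsilon-\varepsilon'$. Since $\Delta x=\Delta t+\Delta u$ and $\Delta y=\Delta t+\Delta e$,

$$\begin{aligned}\|\Delta x\|^2-\|\Delta t\|^2-\|\Delta u-\Delta e\|^2&=2\langle\Delta u,\Delta y\rangle-\|\Delta e\|^2\\&\ge-2(\varepsilon+\|e\|^2)-2(\varepsilon'+\|e'\|^2).\end{aligned}$$

As $u-e=x-y$, this yields (2.7). ∎

The next fact is classical under an extra continuity hypothesis [2, 15]. We verify that A₁–A₃ suffice.

**Lemma 2.3.** *Under the hypotheses of Lemma 2.2, $J$ is well defined on $\mathcal H$ and nonexpansive. If $\mathrm{Fix}(S)\cap\mathrm{Sol}(f,C)$ is nonempty, it equals $\mathrm{Fix}(SJ)$.*

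*Proof.* Choose $z_0\in C$ and set $z_{j+1}=P(z_j,x)$. Lemma 2.2 gives $\|z_{j+1}-z_j\|\le q\|z_j-z_{j-1}\|$, so $z_j$ tends to some $\bar z\in C$. By (2.8),

$$\liminf_j\lambda f(z_j,v)\ge\langle x-\bar z,v-\bar z\rangle.$$

Assumptions A₁ and A₂ give

$$f(\bar z,v)\ge f(z_j,v)+f(\bar z,z_j)-c_1\|z_j-\bar z\|^2-c_2\|v-\bar z\|^2,$$

and $\liminf_jf(\bar z,z_j)\ge0$ by A₃. Hence

$$\lambda f(\bar z,v)\ge\langle x-\bar z,v-\bar z\rangle-\lambda c_2\|v-\bar z\|^2.$$

Replace $v$ by $\bar z+s(v-\bar z)$, use convexity, divide by $s$, and let $s\downarrow0$. The quadratic term disappears, so $\bar z=P(\bar z,x)$.

Uniqueness and nonexpansiveness follow from (2.7) with $z=y=t$ and $z'=y'=t'$. By (2.1), $\mathrm{Fix}(J)=\mathrm{Sol}(f,C)$, so common solutions are fixed by $SJ$. Conversely, let $p$ be a common solution and let $x=SJx$. Then (2.7) gives

$$\|x-p\|^2\le\|Jx-p\|^2\le\|x-p\|^2-\|x-Jx\|^2.$$

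Thus $x=Jx=Sx$. ∎

**Remark 2.4.** For a constant step, [1, inequality (3.6)] asserts that $\|t^{k+1}-t^k\|\le\|x^{k+1}-x^k\|$ for (2.3)–(2.4). Extragradient maps are known to expand some distances [16], and the assertion fails under the hypotheses of [1]. For $\sigma\in(0,1)$, take

$$C=\{\xi\in\mathbb R^3:|\xi_2|\le\xi_3\},\qquad\lambda F(\xi)=(-\sigma\xi_2,\ \sigma\xi_1,\ \sigma\xi_3+2-\sigma),$$

and $f(x,y)=\langle F(x),y-x\rangle$. Let $S\equiv0$, $g\equiv(1,0,2)/\alpha_0$ and $x^0=(0,0,2)$. The origin is a common solution. One computes $x^1=(1,0,2)$, $t^0=(0,0,\sigma)$ and $t^1=(1,-\sigma,\sigma)$. Hence $\|t^1-t^0\|>\|x^1-x^0\|$. No result of [1] is used below.

## 3 Main results

Our main theorem compares the new scheme with the implicit one at every iteration.

**Theorem 3.1.** *Assume A₁–A₃ and $\lambda(4c_1+c_2)<1$, so that $\rho:=2q<1$. Let $\{x^k\}$ be generated by (2.4)–(2.5), and let $\{w^k\}$ be generated by (2.2).*

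*(i) If $\alpha_k\equiv0$, then, with no solvability assumption,*

$$\sup_{k\ge0}\|x^k-w^k\|^2\le\frac{\rho^2}{2(1-\rho^2)}\big(\|x^1-x^0\|^2+\|y^0-x^0\|^2\big).$$

*(ii) If $g\equiv x^0$, $\alpha_k=1/(k+2)$ and $p\in\mathrm{Fix}(SJ)$, then*

$$\|x^k-w^k\|+\|x^k-SJx^k\|\le K\,\frac{\|x^0-p\|+\|y^0-x^0\|}{k+1}\qquad\forall k\ge0,$$

*where $K$ depends only on $\rho$.*

*(iii) If (2.6) holds and $\mathrm{Fix}(SJ)\ne\emptyset$, then $\{x^k\}$ and $\{w^k\}$ converge strongly to $x^*=\mathrm{Pr}_{\mathrm{Fix}(SJ)}g(x^*)$, while $\{y^k\}$ and $\{t^k\}$ converge strongly to $Jx^*$. If a common solution exists, then $x^*=Jx^*$ is one.*

We prove the theorem in five steps, with the notation

$$\kappa=\rho^2/2,\quad r_k=\|d^k-d^{k-1}\|,\quad D_k=\|x^k-x^{k-1}\|,\quad E_k=\|x^k-w^k\|.$$

Note that $r_0=\|y^0-x^0\|$ and $E_0=0$.

**Step 1.** For any weights $\alpha_k\in[0,1]$,

$$\|t^k-t^{k-1}\|^2+(1-\kappa)r_k^2\le D_k^2+\kappa r_{k-1}^2\qquad(k\ge1),\tag{3.1}$$

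$$\|t^k-Jv\|^2\le\|x^k-v\|^2+\kappa r_k^2\qquad(k\ge0,\ v\in\mathcal H).\tag{3.2}$$

*Proof of Step 1.* Since $y^k=\mathrm{Pr}_C(x^k-d^k)$, we have $\|z^k-y^k\|\le r_k$. Therefore

$$2q^2\|z^k-y^k\|^2\le\kappa r_k^2.\tag{3.3}$$

Apply (2.7) to iterations $k$ and $k-1$. The second term on its left side is exactly $r_k^2$, so (3.3) gives (3.1). For (3.2), apply (2.7) with $x'=v$ and $z'=y'=t'=Jv$.

**Step 2.** Assertion (i) holds.

*Proof of Step 2.* Here $D_{k+1}\le\|t^k-t^{k-1}\|$. Summing (3.1) gives

$$(1-\rho^2)\sum_{k\ge1}r_k^2\le D_1^2+\kappa r_0^2.$$

By (3.2) with $v=w^k$, we have $E_{k+1}^2\le E_k^2+\kappa r_k^2$. Consequently,

$$E_k^2\le\kappa\sum_{j\ge0}r_j^2\le\frac{\kappa}{1-\rho^2}\big(D_1^2+(1-\kappa)r_0^2\big).$$

**Step 3.** In the setting of (ii), put $R=\|x^0-p\|$ and $h^k=x^k-St^k$. Then, for all $k\ge0$,

$$\sum_{j=0}^k(j+1)\big[(1-\rho^2)(j+1)-1\big]r_j^2+\big((k+1)\|h^k\|-R\big)^2\le R^2.\tag{3.4}$$

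*Proof of Step 3.* For $j\ge1$, the update (2.4) can be written in two ways:

$$\begin{aligned}j(x^j-x^{j-1})&=x^0-x^j-jh^{j-1},\\(j+1)(x^j-x^{j-1})&=x^0-x^{j-1}-jh^{j-1}.\end{aligned}$$

Define

$$U_j=2(j+1)\langle h^j,x^0-x^j\rangle-j(j+1)\|h^j\|^2,$$

so that $U_0=0$. Pair the first identity with $2(j+1)h^j$ and the second with $2jh^{j-1}$, and subtract. This gives

$$\begin{aligned}U_j-U_{j-1}&=j(j+1)\big(2\langle h^j-h^{j-1},x^j-x^{j-1}\rangle-\|h^j-h^{j-1}\|^2\big)\\&=j(j+1)\big(D_j^2-\|St^j-St^{j-1}\|^2\big)\\&\ge j(j+1)\big((1-\kappa)r_j^2-\kappa r_{j-1}^2\big),\end{aligned}$$

where the last line uses (3.1). Summing over $j$ and using $(1-\kappa)j-\kappa(j+2)=(1-\rho^2)(j+1)-1$, we obtain

$$U_k\ge\sum_{j=0}^k(j+1)\big[(1-\rho^2)(j+1)-1\big]r_j^2+\kappa(k+1)(k+2)r_k^2.$$

On the other hand, $p=SJp$ and (3.2) give $\|x^k-h^k-p\|^2\le\|x^k-p\|^2+\kappa r_k^2$. Equivalently, $2\langle h^k,p-x^k\rangle\le\kappa r_k^2-\|h^k\|^2$. Hence

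$$U_k\le2(k+1)R\|h^k\|-(k+1)^2\|h^k\|^2+\kappa(k+1)r_k^2.$$

The two bounds on $U_k$ imply (3.4).

**Step 4.** Assertion (ii) holds.

*Proof of Step 4.* Let $n=\lceil2/(1-\rho^2)\rceil$. For $j\ge n$, the square bracket in (3.4) is at least $(1-\rho^2)(j+1)/2$. Therefore

$$\frac{1-\rho^2}{2}\sum_{j=0}^k(j+1)^2r_j^2+\big((k+1)\|h^k\|-R\big)^2\le R^2+\sum_{j<n}(j+1)r_j^2.\tag{3.5}$$

We next bound the finite sum on the right. Induction gives $\|w^j-p\|\le R$ for all $j$. Together with (3.1), (3.2) and $\kappa<1/2$, this yields

$$E_j\le E_{j-1}+r_{j-1},\qquad D_j\le E_j+E_{j-1}+2R,\qquad r_j^2\le2D_j^2+r_{j-1}^2.$$

By induction, $r_j\le K_j(R+r_0)$ with $K_j$ depending only on $j$. So the right side of (3.5) is at most $K'(R+r_0)^2$, where $K'$ depends only on $\rho$.

Finally, (3.2) gives $(k+2)^2E_{k+1}^2\le(k+1)^2(E_k^2+\kappa r_k^2)$, whence

$$(k+1)^2E_k^2\le\kappa\sum_{j<k}(j+1)^2r_j^2.$$

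Taking $v=x^k$ in (3.2) also gives $\|x^k-SJx^k\|\le\|h^k\|+r_k$. Both estimates in (ii) now follow from (3.5).

**Step 5.** Assertion (iii) holds.

*Proof of Step 5.* Lemmas 2.1(b) and 2.3 show that $w^k\to x^*$. Put $\mu=(1-\rho^2)/\rho^2$. In the Hilbert space $\mathcal H\times\mathcal H\times\mathbb R$, consider

$$X_k=\big(x^k-x^{k-1},\ \sqrt\mu\,(x^k-w^k),\ \sqrt\kappa\,r_{k-1}\big).$$

Add (3.1) to $\mu$ times (3.2) with $v=w^k$. Since $1-\kappa-\mu\kappa=\frac12$, we get

$$\|t^k-t^{k-1}\|^2+\mu\|t^k-Jw^k\|^2+\tfrac12r_k^2\le\|X_k\|^2.\tag{3.6}$$

By (2.2) and (2.4),

$$\begin{aligned}X_{k+1}={}&\alpha_k\big(g(x^k)-g(x^{k-1}),\ \sqrt\mu\,(g(x^k)-g(w^k)),\ 0\big)\\&+(1-\alpha_k)\Big(St^k-St^{k-1},\ \sqrt\mu\,(St^k-SJw^k),\ \frac{\sqrt\kappa\,r_k}{1-\alpha_k}\Big)\\&+(\alpha_k-\alpha_{k-1})\big(g(x^{k-1})-St^{k-1},\ 0,\ 0\big).\end{aligned}$$

For large $k$ we have $\alpha_k\le1-\rho$, so $\kappa/(1-\alpha_k)^2\le\frac12$. By (3.6), the second vector then has norm at most $\|X_k\|$. Writing $M_k=\|g(x^{k-1})-St^{k-1}\|$, we conclude that

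$$\|X_{k+1}\|\le\big(1-(1-\delta)\alpha_k\big)\|X_k\|+|\alpha_k-\alpha_{k-1}|M_k.\tag{3.7}$$

Moreover,

$$(1-\alpha_{k-1})M_k=\|g(x^{k-1})-x^k\|\le D_k+2E_k+\|g(w^k)-w^k\|.$$

As $\{w^k\}$ is bounded, there is a constant $B$ with $M_k\le B(1+\|X_k\|)$ for large $k$. Then (3.7) gives

$$1+\|X_{k+1}\|\le(1+B|\alpha_k-\alpha_{k-1}|)(1+\|X_k\|).$$

By (2.6), the sequences $\{X_k\}$ and $\{M_k\}$ are therefore bounded. Lemma 2.1(a), applied to (3.7), shows that $X_k\to0$. Thus $x^k\to x^*$ and $r_k\to0$.

Now (3.2) gives $t^k\to Jx^*$, while Lemma 2.2 and (3.3) give $y^k-t^k\to0$. The last assertion of (iii) follows from Lemma 2.3. ∎

When $\rho^2\le\frac12$, only the term $j=0$ of the sum in (3.4) can be negative. In that case

$$\|x^k-St^k\|\le\frac{2\|x^0-p\|+\rho\|y^0-x^0\|}{k+1}.$$

Apart from its second term, this is Lieder's tight bound [13] for the exact Halpern iteration.

A fixed number of additional subproblems covers every constant step allowed in [1], namely $\lambda<1/\max\{2c_1,2c_2\}$.

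**Corollary 3.2.** *Assume A₁–A₃ and $\lambda(c_1+c_2)<1$. Choose $m\ge2$ with $3q^{m-1}<1-q$. At iteration $k$, set*

$$z_0=\mathrm{Pr}_C(x^k-d^{k-1}),\qquad z_{j+1}=P(z_j,x^k)\quad(0\le j<m),$$

*and use $(z^k,y^k,t^k)=(z_{m-2},z_{m-1},z_m)$ and $d^k=x^k-y^k$. Then the conclusions of Theorem 3.1 hold with*

$$\rho=\frac{2q^{m-1}}{1-q-q^{m-1}}<1.$$

*Proof.* Let $u=Jx^k$ and $y=P(z,x^k)$ for some $z\in C$. Add (2.1) for $y$ at $v=u$ to (2.1) for $u$ at $v=y$. Using A₂ and then A₁, we find

$$\|y-u\|^2\le\lambda\big(f(z,u)-f(z,y)-f(y,u)\big)\le\lambda c_1\|z-y\|^2+\lambda c_2\|y-u\|^2.$$

Thus $\|y-u\|\le q\|z-y\|$.

Put $\ell=\|z_1-z_0\|$. Lemma 2.2 gives $\|z_{j+1}-z_j\|\le q^j\ell$, and hence $\|z_j-u\|\le q^j\ell$ for $j\ge1$. Since $\|z_0-z_{m-1}\|\le r_k$, the triangle inequality yields $\ell\le r_k+(q^{m-1}+q)\ell$. Consequently,

$$q\|z^k-y^k\|\le q^{m-1}\ell\le\rho r_k/2.$$

This is (3.3), which is the only property of the choice of $z^k$ used in the proof of Theorem 3.1. ∎

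We now show that the original scheme satisfies no bound of type (i). Nor does it satisfy (ii) with $1/(k+1)$ replaced by any sequence tending to zero.

**Theorem 3.3.** *Let $c_1,c_2>0$ and $\lambda(c_1+c_2)<1$. There is $\eta>0$ with the following property. For every sufficiently large $N$, there are $f$ and $S$ on $C=\mathbb R^2$, satisfying A₁–A₃ and $\mathrm{Fix}(S)\cap\mathrm{Sol}(f,C)=\{0\}$, and a unit vector $x^0$, such that (2.3)–(2.4) gives*

$$\|x^1-x^0\|+\|y^0-x^0\|\le2N^{-1/2},\qquad\|x^N-w^N\|\ge\eta.$$

*This holds both for $\alpha_k\equiv0$ and for $g\equiv x^0$, $\alpha_k=1/(k+2)$.*

*Proof.* Put $\sigma=\lambda\sqrt{c_1c_2}<\frac12$ and $\tau=N^{-1/2}\le\sigma$. Let

$$M=\begin{pmatrix}0&-\tau\\\tau&\sigma\end{pmatrix},\quad\lambda f(x,y)=\langle Mx,y-x\rangle,\quad x^0=(1,0),\quad Sx=\|x\|x^0.$$

The matrix $M$ is monotone and invertible, and $\|M\|\le2\lambda\sqrt{c_1c_2}$. Hence A₁–A₃ hold, and $0$ is the only common solution.

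Step (2.3) is the linear map $T=I-M+M^2$, while $J=(I+M)^{-1}$. We have

$$Tx^0=(1-\tau^2,\,-(1-\sigma)\tau),\qquad Jx^0=\frac{(1+\sigma,\,-\tau)}{1+\sigma+\tau^2}.$$

It follows that $\|Tx^0\|=1-A/N+O(N^{-2})$ and $\|Jx^0\|=1-B/N+O(N^{-2})$, where

$$A=\frac{1+2\sigma-\sigma^2}{2}>\frac12>\frac{1+2\sigma}{2(1+\sigma)^2}=B.$$

Also $\|y^0-x^0\|=\tau$ and $\|x^1-x^0\|=O(\tau^2)$, which gives the first inequality.

Both orbits stay on the ray through $x^0$. Their norms satisfy $b_0=1$ and $b_{k+1}=\alpha_k+(1-\alpha_k)\theta b_k$, with $\theta=\|Tx^0\|$ and $\theta=\|Jx^0\|$ respectively.

If $\alpha_k\equiv0$, then $b_N=\theta^N$, so $\|x^N-w^N\|\to e^{-B}-e^{-A}>0$. If $\alpha_k=1/(k+2)$, then $b_N=\frac1{N+1}\sum_{j=0}^N\theta^j$, so

$$\|x^N-w^N\|\to\int_0^1(e^{-Bs}-e^{-As})\,ds>0.\qquad∎$$

**Remark 3.4.** Solving more subproblems without storing a vector does not restore (i). Let $T:C\to C$ be any substitute for $J$, with $Ta\ne Ja$ for some $a\in C$. Pass to $C\times\mathbb R$, letting $f$ ignore the new coordinate and $T$ leave it unchanged, as the subproblems $P$ do. The mapping

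$$S(\xi,s)=\big(a,\ (s^2+\|\xi-Ja\|^2)^{1/2}\big)$$

is nonexpansive. Starting from $(a,0)$, the orbit of $SJ$ is constant, whereas the orbit of $ST$ is $(a,\sqrt k\,\|Ta-Ja\|)$.

The last result of this section shows that Theorem 3.1 is sharp in two respects.

**Theorem 3.5.** *Consider the scheme (2.4)–(2.5).*

*(a) Let $\lambda(4c_1+c_2)<1$. There is $\eta>0$ such that, for every $k\ge2$, some problem on $C=\mathbb R$, with A₁–A₃, $S=I$ and a unique solution $p\ne x^0$, satisfies in the setting of Theorem 3.1(ii)*

$$\|x^k-w^k\|\ge\eta\,\frac{\|x^0-p\|+\|y^0-x^0\|}{k+1}.$$

*(b) Let $c_2=4c_1$ and $\lambda(4c_1+c_2)>1$. There is a planar problem with A₁–A₃ and a common solution for which, with $\alpha_k\equiv0$, the sequence $\{x^k\}$ is unbounded while $w^k\to0$.*

*Proof.* (a) Write $k=N+1$, and put $\sigma=\lambda\sqrt{c_1c_2}$ and $a=-(N+1)/2$. Take $x^0=0$ and

$$\lambda f(x,y)=\big(1-\sigma\max\{a-x,0\}\big)(y-x).$$

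Then A₁–A₃ hold, and $p=a-1/\sigma$. By induction, $x^j=w^j=-j/2$ for $j\le N$, and $y^j=t^j=Jx^j=x^j-1\ge a$ for $j<N$. At iteration $N$,

$$z^N=a-\tfrac12,\quad y^N=a-\tfrac{1-\sigma}2,\quad t^N=a-\tfrac{1-\sigma+\sigma^2}2,\quad Jw^N=a-\tfrac1{2(1+\sigma)}.$$

Hence

$$|x^k-w^k|=\frac{N+1}{N+2}\cdot\frac{\sigma^3}{2(1+\sigma)}\ge\frac{\sigma^3}{3(1+\sigma)}.$$

Since $|x^0-p|+|y^0-x^0|\le(k+1)(1+1/\sigma)$, the claim follows.

(b) Identify $\mathbb R^2$ with $\mathbb C$. Put $\sigma=4\lambda c_1>\frac12$ and $\lambda f(x,y)=\langle i\sigma x,y-x\rangle$. Since $\sigma=2\lambda\sqrt{c_1c_2}$, assumptions A₁–A₃ hold. Here $J=(1+i\sigma)^{-1}$, and (2.5) becomes

$$d^k=i\sigma(x^k-d^{k-1}),\qquad t^k=(1-i\sigma)x^k+i\sigma d^k.$$

For $s\ge1$, these relations are satisfied by $(x^k,d^k,t^k)=(-s)^k(1,d(s),t(s))$, where

$$d(s)=\frac{i\sigma s}{s-i\sigma},\qquad t(s)=1-i\sigma+i\sigma d(s).$$

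We compute $|t(1)|^2=(1+4\sigma^4)/(1+\sigma^2)>1$. By continuity, there is $s>1$ with $|t(s)|\ge s$. The mapping $S\xi=-s\xi/t(s)$ is then nonexpansive, $0$ is a common solution, and $w^k\to0$.

The linear map $(x^k,d^{k-1})\mapsto(x^{k+1},d^k)$ of $\mathbb C^2$ has the eigenvalue $-s$. Start from $x^0=1$ and $d^{-1}=0$. The vector $(1,0)$ and its image $(x^1,i\sigma)$ span $\mathbb C^2$. If its orbit were bounded, all orbits would be bounded, contradicting $s>1$. Finally, $x^{k+1}=S((1-i\sigma)x^k+i\sigma d^k)$ shows that $\{d^k\}$ is bounded whenever $\{x^k\}$ is. So $\{x^k\}$ is unbounded. ∎

We do not know the exact step threshold for other ratios $c_2/c_1$.

## 4 Applications

Let $F:C\to\mathcal H$ be monotone and $L$-Lipschitz continuous. For $f(x,y)=\langle F(x),y-x\rangle$, the equilibrium problem becomes the variational inequality

$$\text{find }x^*\in C\text{ with }\langle F(x^*),x-x^*\rangle\ge0\text{ for all }x\in C.$$

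In this case $P(z,x)=\mathrm{Pr}_C(x-\lambda F(z))$ and $J=(I+\lambda F+N_C)^{-1}$, where $N_C$ is the normal cone. Assumption A₁ holds whenever $4c_1c_2\ge L^2$. The choice $c_1=\lambda L^2/2$, $c_2=1/(2\lambda)$ gives $q=\lambda L$. Theorem 3.1 and the example in Theorem 3.5(b) therefore yield the following result.

**Theorem 4.1.** *Let $0<\lambda L<\frac12$, $x^0\in C$ and $d^{-1}=0$. The scheme*

$$\begin{cases}y^k=\mathrm{Pr}_C\big(x^k-\lambda F(\mathrm{Pr}_C(x^k-d^{k-1}))\big),\qquad d^k=x^k-y^k,\\t^k=\mathrm{Pr}_C(x^k-\lambda F(y^k)),\\x^{k+1}=\alpha_kg(x^k)+(1-\alpha_k)St^k\end{cases}$$

*satisfies assertions (i)–(iii) of Theorem 3.1 with $\rho=2\lambda L$. For every value $\lambda L>\frac12$, there is an instance with $\alpha_k\equiv0$ and $\sup_k\|x^k-w^k\|=\infty$.*

Take $S=I$ and suppose that the variational inequality is solvable. Then assertion (ii) gives a constrained method, with two evaluations of $F$ per iteration, that merges with the implicit Halpern iteration at the rate $O(1/k)$. This is the rate obtained in [6] without constraints.

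Since $S$ need not be averaged, it may be a permutation of coordinates. This allows us to treat several equilibrium problems that have no common solution.

**Corollary 4.2.** *Let $f_1,\dots,f_n$ satisfy A₁–A₃ on $C$, with $\lambda(4c_1+c_2)<1$, and let $J_1,\dots,J_n$ be their resolvents. Assume that $J_n\cdots J_1$ has a fixed point. Starting from $x_i^0\in C$, compute $t_i^k$ from $x_i^k$ by (2.5) for $f_i$, and set*

$$x_i^{k+1}=\frac{x_i^0+(k+1)t_{i-1}^k}{k+2},$$

*with indices taken modulo $n$. Then $(x_1^k,\dots,x_n^k)$ converges strongly to the point nearest to $(x_1^0,\dots,x_n^0)$ in the set of cycles*

$$\{(p_1,\dots,p_n)\in C^n:\ p_i=J_{i-1}p_{i-1}\text{ for all }i\},$$

*and $\|x_i^k-J_{i-1}x_{i-1}^k\|=O(1/k)$ for every $i$.*

*Proof.* On $C^n$, the bifunction $\sum_if_i(x_i,y_i)$ satisfies A₁–A₃ with the same constants, and its subproblems split by coordinates. Let $S$ be the isometry $(Sx)_i=x_{i-1}$. Then $\mathrm{Fix}(SJ)$ is the set of cycles, which is nonempty by hypothesis. Apply Theorem 3.1(ii) and (iii). ∎
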